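# A Short Proof of Asymptotic Efficiency for Generalized Empirical Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized empirical localization estimates a discrete model without computing its normalization constant, and Takenouchi showed that the resulting estimator is asymptotically efficient. We give a short proof of this theorem. One tangent-line approximation, taken at the fitted model, turns the gradient of the risk into a multiple of the likelihood score. The proof uses no Hessian of the risk, no delta method and no second derivative of the model. It covers finite and countably infinite sample spaces under explicit regularity conditions.

**Keywords:** Unnormalized model · Asymptotic efficiency · γ-divergence · Empirical localization

## 1 Introduction

This paper concerns the estimation of discrete models that are known only up to a normalization constant. The Maximum Likelihood Estimator (MLE) is efficient, but it needs that constant, which for a Boltzmann machine on $\{+1,-1\}^d$ is a sum of $2^d$ terms. Contrastive divergence [3], ratio matching [4] and noise-contrastive estimation [2] avoid the sum, in general with some loss of efficiency. Takenouchi and Kanamori [10] retained efficiency by comparing two geometric means of the model and the empirical distribution through the γ-divergence [1]. Takenouchi [8] extended their estimator to quasi-arithmetic means. His main theorem [8, Proposition 4] states that the extension has the same limit distribution as the MLE.

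We prove this theorem by showing that the estimating equation is the likelihood equation to first order. That strategy comes from Lindsay's analysis of minimum disparity estimators [5], which was carried over to logarithmic divergences of normalized models in [6]. Our contribution is the observation that it becomes almost free of calculation for the localized risk. At the fitted model, the denominators in the gradient have no linear term, and one scalar identity handles the numerators.

## 2 Settings

Let $\mathcal X$ be finite or countable, and write $\langle f\rangle=\sum_{x\in\mathcal X}f(x)$. For $\theta\in\Theta\subset\mathbb R^m$, put

$$q_\theta=e^{\psi_\theta},\qquad Z_\theta=\langle q_\theta\rangle,\qquad z_\theta=\log Z_\theta,\qquad \bar q_\theta=q_\theta/Z_\theta .$$

The data are $n$ independent draws from $p=\bar q_{\theta_0}$, with empirical distribution $\tilde p$. We write $\psi'_\theta$ for the gradient in $\theta$, and set

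$$z_0=z_{\theta_0},\qquad I=V_p[\psi'_{\theta_0}],\qquad S_n=\langle(\tilde p-p)\psi'_{\theta_0}\rangle .$$

Thus $I$ is the Fisher information, and $\sqrt nS_n\to\mathcal N(0,I)$ in distribution by the central limit theorem.

### 2.1 γ-divergence and Generalized Empirical Localization

For $\gamma>0$, the γ-divergence is

$$D_\gamma(f,g)=\tfrac1{1+\gamma}\log\langle f^{1+\gamma}\rangle+\tfrac\gamma{1+\gamma}\log\langle g^{1+\gamma}\rangle-\log\langle fg^\gamma\rangle .$$

It is non-negative by Hölder's inequality. Given an increasing function $u$ with inverse $\xi$, the generalized empirical localization is

$$\tilde r_{u,\alpha,\theta}=\tilde p\;u\big(\alpha\xi(1)+(1-\alpha)\xi(q_\theta/\tilde p)\big).$$

Here and below, a term with the factor $\tilde p$ is zero at unobserved points. For real $\alpha\ne\alpha'$, the estimator $\hat\theta$ of [8] minimizes

$$L(\theta)=D_\gamma\big(\tilde r_{u,\alpha,\theta}^{1/(1+\gamma)},\ \tilde r_{u,\alpha',\theta}^{1/(1+\gamma)}\big).$$

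Let $F_1(s)=u(\alpha\xi(1)+(1-\alpha)\xi(e^s))$, define $F_2$ in the same way from $\alpha'$, and put

$$\lambda=\tfrac1{1+\gamma},\qquad F_3=F_1^\lambda F_2^{1-\lambda},\qquad h=\log(F_1/F_2),\qquad (c_1,c_2,c_3)=(\lambda,1-\lambda,-1).$$

With $v_\theta=\log(q_\theta/\tilde p)$, the risk becomes

$$L(\theta)=\sum_{j=1}^3c_j\log\langle\tilde pF_j(v_\theta)\rangle .\tag{1}$$

### 2.2 Earlier Proofs

The proofs in [8,10] expand the estimating equation about both $\theta_0$ and $p$. They require the limit of the Hessian of $L$ and, separately, the derivative of $\nabla L$ with respect to $\tilde p$. Efficiency follows because the two calculations produce matching constants. For general $u$, [8] states the outcome of these calculations without carrying them out. The recent paper [9] uses the same type of expansion for deformed Bregman divergences. Uehara et al. [11] treat the case $u=\exp$ as a Z-estimator, with the unknown distribution and two normalizers as nuisance parameters.

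### 2.3 Regularity Conditions

The regularity conditions are left unspecified in [8]. We use the following.

**(A1)** Each $\psi_\theta(x)$ is $C^1$ in $\theta$ on a closed ball $B\subset\Theta$ centered at $\theta_0$, and $I$ is nonsingular.

**(A2)** $F_1$ and $F_2$ are positive and $C^2$ near $z_0$, and $h'(z_0)\ne0$.

Both are implicit in the argument of [8], which also uses a second derivative of $\psi_\theta$. In particular, $h'(z_0)\neq0$ says that the constant cancelled in that argument is nonzero. For infinite $\mathcal X$ we add a tail condition (A3), which is stated in Sect. 5. These conditions are assumed in all the results below.

*Example 1.* For the functions $u$ considered in [8], $h'$ never vanishes where the two means are defined and positive. For the power means,

$$h'(s)=(\alpha'-\alpha)e^{\beta s}(F_1(s)F_2(s))^{-\beta}.$$

This includes the geometric mean ($\beta=0$) and the harmonic mean ($\beta=-1$). For $u(z)=(1+\eta)e^z-\eta$ with $\eta\ge0$,

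$$\frac{F_1'}{F_1}=\frac{e^s}{e^s+\eta}\cdot\frac{a}{1-\kappa y^{-a}},\qquad a=1-\alpha,\quad y=\frac{e^s+\eta}{1+\eta},\quad\kappa=\frac\eta{1+\eta}.$$

This is strictly increasing in $a$, because $1-\kappa y^{-a}(1+\log y^a)\ge1-\kappa>0$.

*Example 2.* For general $u$, the condition $h'(z_0)\ne0$ cannot be omitted. Take a smooth increasing $u$ with $u(0)=1$ and $u(z)=z$ for $z\ge2$. Let $\alpha=0$, $\alpha'=1/2$ and $Z_{\theta_0}>4$. Then $F_1=2F_2$ near $z_0$. On a finite space, $L$ therefore vanishes on a fixed neighborhood of $\theta_0$ with probability tending to one.

## 3 Proposed Expansion

The definition of $F_3$ says that $\sum_jc_j\log F_j=0$. Differentiating this identity once and then again gives

$$\sum_jc_j\frac{F_j'}{F_j}=0,\qquad \sum_jc_j\frac{F_j''}{F_j}=\sum_jc_j\Big(\frac{F_j'}{F_j}\Big)^2=\lambda(1-\lambda)(h')^2.\tag{2}$$

The last equality is $\lambda a^2+(1-\lambda)b^2-(\lambda a+(1-\lambda)b)^2=\lambda(1-\lambda)(a-b)^2$.

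The other ingredient is a first-order approximation.

**Lemma 1.** *Let $\theta=\theta_n$ be any random sequence tending to $\theta_0$ in probability. Put $\delta=\theta-\theta_0$ and $\rho=|\delta|+n^{-1/2}$. For $F\in\{F_j,F_j':j=1,2,3\}$ and $g\in\{1,\psi'_\theta\}$,*

$$\langle\tilde pF(v_\theta)g\rangle=F(z_\theta)\langle\tilde pg\rangle+F'(z_\theta)\langle(\bar q_\theta-\tilde p)g\rangle+o_P(\rho).\tag{3}$$

*Moreover,*

$$\langle(\bar q_\theta-\tilde p)\psi'_\theta\rangle=I\delta-S_n+o_P(\rho).\tag{4}$$

*Proof.* Let $\mathcal X$ be finite; the remainders for infinite $\mathcal X$ are bounded in Sect. 5. Differentiability of the model gives

$$\bar q_\theta-\tilde p=p\,(\psi'_{\theta_0}-\langle p\psi'_{\theta_0}\rangle)^T\delta-(\tilde p-p)+o_P(\rho)=O_P(\rho).$$

Multiply by $\psi'_\theta=\psi'_{\theta_0}+o_P(1)$ and sum to obtain (4).

With probability tending to one, every point is observed. Then $v_\theta=z_\theta+\log w$, where $w=\bar q_\theta/\tilde p=1+O_P(\rho)$. Since $F$ is $C^1$ near $z_0$, the mean value theorem in $w$ gives

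$$F(z_\theta+\log w)=F(z_\theta)+F'(z_\theta)(w-1)+o_P(\rho).$$

Multiply by $\tilde pg$ and sum to obtain (3). ∎

## 4 Statistical Property

We begin with Fisher consistency, which is [8, Proposition 3].

**Proposition 1.** *If $\tilde p$ is replaced by $p$, then $\theta_0$ minimizes $L$.*

*Proof.* In this case $v_{\theta_0}\equiv z_0$, so $L(\theta_0)=\sum_jc_j\log F_j(z_0)=0$, while $L\ge0$. ∎

Next comes the main theorem.

**Proposition 2.** *Let $\hat\theta\to\theta_0$ in probability, and let $\hat\theta$ be a global or local minimizer of $L$ with probability tending to one. Then*

$$\sqrt n(\hat\theta-\theta_0)=I^{-1}\sqrt nS_n+o_P(1)\ \xrightarrow{\ d\ }\ \mathcal N(0,I^{-1}).$$

*Proof.* Let $\theta$ be as in Lemma 1. By (1),

$$\nabla L(\theta)=\sum_jc_j\frac{\langle\tilde pF_j'(v_\theta)\psi'_\theta\rangle}{\langle\tilde pF_j(v_\theta)\rangle}.$$

Apply (3) to each numerator and denominator. Because $\langle\bar q_\theta-\tilde p\rangle=0$, the $j$-th denominator is simply $F_j(z_\theta)+o_P(\rho)$. Hence

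$$\nabla L(\theta)=\Big(\sum_jc_j\frac{F_j'}{F_j}\Big)(z_\theta)\,\langle\tilde p\psi'_\theta\rangle+\Big(\sum_jc_j\frac{F_j''}{F_j}\Big)(z_\theta)\,\langle(\bar q_\theta-\tilde p)\psi'_\theta\rangle+o_P(\rho).$$

By (2), the first coefficient is zero and the second tends to $C=\lambda(1-\lambda)h'(z_0)^2>0$. By (4),

$$\nabla L(\theta)=C(I\delta-S_n)+o_P(\rho).\tag{5}$$

At $\theta=\hat\theta$ the gradient vanishes with probability tending to one, so

$$\delta=I^{-1}S_n+o_P(|\delta|+n^{-1/2}).$$

Since $S_n=O_P(n^{-1/2})$, this forces $\delta=O_P(n^{-1/2})$. The remainder is therefore $o_P(n^{-1/2})$. ∎

The surviving bracket $\langle(\bar q_\theta-\tilde p)\psi'_\theta\rangle$ is the gradient of the average negative log-likelihood. The choices of $u,\alpha,\alpha'$ and $\gamma$ only change the factor in front of it, which explains why they do not affect the limit.

The expansion in [8] takes $\hat\theta\to\theta_0$ for granted. For completeness we verify it, using the classical arguments of Cramér and Wald (see [12, Chap. 5]). Minimizers are taken to be measurable.

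**Proposition 3.** *(i) A sequence of local minimizers as in Proposition 2 exists.*

*(ii) Every global minimizer is consistent under the following further conditions.*

- *$\Theta$ is compact, each $\psi_\theta(x)$ is continuous on $\Theta$, and $\bar q_\theta\ne p$ for $\theta\ne\theta_0$.*
- *On an open interval containing all values of $\log(q_\theta/p)$, the functions $F_1,F_2$ are positive and continuous, and $h$ is one-to-one.*
- *$\sup_\theta\langle\tilde r_{u,a,\theta}\rangle=O_P(1)$ for $a=\alpha$ or for $a=\alpha'$.*

On a finite space, the third condition follows from the first two. On any space it holds if $a\in[0,1]$ and $Z_\theta$ is bounded, because then $\tilde r_{u,a,\theta}\le\tilde p+q_\theta$.

*Proof.* (i) Minimize $L$ over $|\delta|\le n^{-1/4}$. A minimizer on the boundary satisfies $\delta^T\nabla L\le0$, whereas (5) gives $\delta^T\nabla L=C\delta^TI\delta+o_P(n^{-1/2})$. So the minimizer is interior with probability tending to one.

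(ii) Let $P_1,P_2$ be the two localizations at $\hat\theta$, normalized to have sum one. By (3), $L(\theta_0)=o_P(1)$, and so

$$\langle\lambda P_1+(1-\lambda)P_2-P_1^\lambda P_2^{1-\lambda}\rangle=1-e^{-L(\hat\theta)}\le L(\theta_0)=o_P(1).$$

Each summand is non-negative, is homogeneous of degree one, and vanishes only if $P_1(x)=P_2(x)$. For fixed $x$, compactness and the third condition keep one of $P_1(x),P_2(x)$ bounded away from zero in probability. Hence $P_1(x)/P_2(x)\to1$, and so $h(v_{\hat\theta}(x))-h(v_{\hat\theta}(y))\to0$ in probability for all $x,y$.

Every subsequence has a further subsequence along which these countably many limits hold almost surely. Along it, any limit point $\theta_*$ of $\hat\theta$ makes $h(\log(q_{\theta_*}/p))$ constant. Thus $q_{\theta_*}\propto p$, and $\theta_*=\theta_0$. ∎

## 5 Infinite Sample Spaces

The setting of [8] allows infinite $\mathcal X$, but gives no remainder estimate for that case. Some condition linking the tail of $p$ to $\alpha,\alpha'$ is needed, as the next example shows.

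*Example 3.* On $\{1,2,\dots\}$, let $q_\theta(1)=e^\theta$ and $q_\theta(x)=x^{-\nu}$ for $x\ge2$, where $\nu>1$. Take $u=\exp$, $\gamma=\alpha'=1$ and $\alpha=1+2a>\nu$. Then (A1) and (A2) hold. Put $y=(\tilde p(1)e^{-\theta})^a$ and $A_i=\sum_{x\ge2}\tilde p(x)(\tilde p(x)x^\nu)^{ia}$, so that

$$L=\tfrac12\log(\tilde p(1)y^2+A_2)-\log(\tilde p(1)y+A_1).$$

With probability tending to one, the only stationary point is the minimum $y=A_2/A_1$. By Cauchy–Schwarz, $y\ge A_2^{1/2}$ there. The largest observation $N$ has order $n^{1/(\nu-1)}$ in probability, so $A_2\ge n^{-1-2a}N^{2a\nu}\to\infty$. Hence $\hat\theta\to-\infty$ in probability.

We use the following sufficient condition, in which $M(x)=1+\sup_{\theta\in B}|\psi'_\theta(x)|$. The letter $K$ denotes a constant that may change from line to line.

**(A3)** $F_1,F_2$ are positive and $C^3$ on $\mathbb R$. There are $k\ge0$, $\epsilon>0$ and $0<\tau<1/(4k+2)$ such that

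$$F_j(s)+|F_j'(s)|\le K(e^{-ks}+e^{(1+k)s})\quad(j=1,2,3),\qquad\langle p^\tau e^{\epsilon M}\rangle<\infty .$$

For the means of Example 1 with $\alpha,\alpha'\in[0,1]$, we have $0\le F_j'\le F_j\le1+e^s$, so $k=0$ works. For $u=\exp$, all real $\alpha,\alpha'$ are allowed with a suitable $k$. Poisson, geometric and lattice Gaussian models satisfy the summability condition for every $\tau>0$, with $\epsilon$ small enough.

*Proof of Lemma 1 for infinite $\mathcal X$.* As in [5,7], we control the remainder through square roots of the frequencies. Put $H=e^{\epsilon M}$.

Since $q_\theta\le q_{\theta_0}e^{M|\delta|}$, dominated convergence shows that $z_\theta$ is $C^1$ near $\theta_0$, with gradient $\langle\bar q_\theta\psi'_\theta\rangle$. For small $|\delta|$, the function $\ell=\log(\bar q_\theta/p)$ therefore satisfies

$$|\nabla\ell|\le KM,\qquad|\ell|\le KM|\delta|,\qquad M^3e^{(1+k)|\ell|}\le KH.\tag{6}$$

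Also $\langle\tilde pH\rangle$ has mean $\langle pH\rangle<\infty$. So it is $O_P(1)$, and so is $\langle\tilde p\psi'_\theta\rangle$.

*Proof of (4).* Write $\bar q_\theta-p$ as the integral of its derivative along the segment from $\theta_0$ to $\theta$. Dominated convergence, with the bound $KpH$ from (6), gives $\langle(\bar q_\theta-p)\psi'_\theta\rangle=I\delta+o(|\delta|)$. Next, $E|\tilde p-p|\le\sqrt{p/n}$ implies

$$E\sup_{|\delta|\le r}\sqrt n\,\big|\langle(\tilde p-p)(\psi'_\theta-\psi'_{\theta_0})\rangle\big|\le\Big\langle\sqrt p\sup_{|\delta|\le r}|\psi'_\theta-\psi'_{\theta_0}|\Big\rangle .$$

The right side tends to zero with $r$, because $\langle\sqrt pM\rangle<\infty$. Thus $\langle(\tilde p-p)\psi'_\theta\rangle=S_n+o_P(n^{-1/2})$, and (4) follows.

*Proof of (3).* Let $R(w)=F(z_\theta+\log w)-F(z_\theta)-F'(z_\theta)(w-1)$. Uniformly for $\theta$ near $\theta_0$, Taylor's theorem gives $|R(w)|\le K(\log w)^2$ when $|\log w|\le2$, and (A3) gives $|R(w)|\le K(w^{-k}+w^{1+k})$ for all $w>0$.

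At an observed point, the error in (3) is $\tilde pgR(e^\ell b)$, where $b=p/\tilde p$. We have

$$|R(e^\ell b)|\le Ke^{(1+k)|\ell|}\big\{\ell^2+(\sqrt b-1)^2\max(b,1/b)^k\big\}.$$

Indeed, the Taylor bound gives this when $|\ell|\le1$ and $|\log b|\le1$. Otherwise the expression in braces is at least a positive constant times $b^{-k}+b^{1+k}$, and the growth bound applies.

At an unobserved point, the error has size $|F'(z_\theta)\bar q_\theta g|\le KpH$. Let $T$ be the maximum of $\max(b,1/b)$ over the observed points. By (6), the total error is at most

$$K|\delta|^2\langle\tilde pH\rangle+KT^k\big\langle(\sqrt{\tilde p}-\sqrt p)^2H\big\rangle.\tag{7}$$

The first term is $o_P(\rho)$. The bracket in the second term is $O_P(n^{\tau-1})$, because

$$E(\sqrt{\tilde p}-\sqrt p)^2\le\min\{E(\tilde p+p),\,E(\tilde p-p)^2/p\}\le\min(2p,1/n)\le2p^\tau n^{\tau-1}.$$

It remains to bound $T$. Fix a point and let $t\ge2$. The point is observed with probability at most $np$, and $\Pr(\tilde p>tp)\le1/t$ by Markov's inequality. The event $0<\tilde p<p/t$ requires $np>t$, in which case Chebyshev's inequality bounds its probability by $4/(np)<4/t$. Summing over the points,

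$$\Pr(T>t)\le\langle\min(np,5/t)\rangle\le n^\tau(5/t)^{1-\tau}\langle p^\tau\rangle .$$

This tends to zero for $t=n^{2\tau}$, since $\tau<1/2$. The second term of (7) is therefore $O_P(n^{(2k+1)\tau-1})=o_P(n^{-1/2})$. ∎

The proofs of Sect. 4 now apply to infinite $\mathcal X$ without change.

## 6 Conclusion

We derived the efficiency of the generalized empirical localization estimator from a tangent-line approximation and two identities, $\langle\bar q_\theta-\tilde p\rangle=0$ and $\sum_jc_j\log F_j=0$. They replace the two second-derivative calculations of the earlier proof and give its constant explicitly. The model needs only one continuous derivative, and an infinite sample space changes only the estimate of the remainder.
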